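# Decomposing a thick acyclic flow into short paths

Claude

*Autonomous unpublished manuscript*

## Abstract

An integral flow in a directed acyclic graph with arc lengths is to be split into unit paths, the longest of which should be as short as possible. Let $M$ be the smaller of the flow value and the number of arcs. We give a polynomial algorithm with performance ratio 87 for flows that carry at least $c(\log\log M)^2$ units on every arc, where $c$ is an absolute constant. With at least $32(k+2)$ units per arc, the ratio is $O(k(\log M)^{1/k})$. Both ratios hold against the best fractional decomposition. Against that bound, a doubly logarithmic amount is necessary: the integrality gap is unbounded for some flows with $\Omega(\log\log M/\log\log\log M)$ units per arc. The main tool rounds $N$ fractional requests with a common sink and a common length bound. It loses constant factors in length and load, and an additive $O((\log\log N)^2)$ in load.

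## 1 Definition and some notations

Consider a directed acyclic graph $G$ with $n$ nodes, $m$ arcs, a source $s$ and a sink $t$. Each arc $e$ has a length $\lambda_e\in\mathbb Z_{\ge0}$, and not all lengths are zero. An $s$-$t$ flow of value $F$ puts $f_e\in\mathbb Z_{>0}$ units on $e$.

A *fractional decomposition* gives values $\mu_P\ge0$ to the $s$-$t$ paths so that $\sum_{P\ni e}\mu_P=f_e$ for every $e$. It is a *decomposition* if the values are integers. Its cost $\Lambda$ is the largest length $\lambda(P)$ of a path with $\mu_P>0$. The problem SLP (shortest longest path) asks for a decomposition of minimum cost $\Lambda_{\rm opt}$. The minimum over fractional decompositions is $\Lambda_{\rm fr}$, and $\Lambda_{\rm opt}/\Lambda_{\rm fr}$ is the *integrality gap*.

The flow is *$w$-thick* if $f_e\ge w$ on every arc. We put $M=\max(16,\min(F,m))$. Logarithms are in base 2.

For example, take a chain whose $i$-th link consists of two arcs, of lengths $a_i$ and $0$, each carrying $w$ units. The average path length is $\frac12\sum a_i$, and $\Lambda_{\rm opt}$ attains it exactly when the $a_i$ can be split into two sets of equal sum. This is the reduction of [10] (see also [6]). It shows that SLP is NP-hard at every thickness.

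Hendel and Kubiak [10] proved that SLP is strongly NP-hard and gave an FPTAS for bounded $F$. They asked for an approximation algorithm when $F$ is large, even with a constant ratio, and phrased the question for unit flows. Pieńkosz and Kołtyś [12] proposed and analysed two further algorithms.

Good ratios are known for special graphs. On chains, there are the $3/2$-approximation of Coffman and Yannakakis [5] and the approximation scheme of Das and Wiese [7]. On series-parallel graphs, Bhaskar et al. [3] obtain a logarithmic ratio for the more general min-max disjoint paths problem. On acyclic graphs that problem has no constant ratio unless P = NP [3, 8].

For arbitrary graphs, the natural approach is to round a fractional solution. Without length bounds, flow integrality rounds a routing to a common sink with an error below one on each arc. Randomized rounding [13] preserves length bounds, but turns load one into load $O(\log m/\log\log m)$. The local lemma replaces $m$ by the number of arcs on a path [15]. To our knowledge, no doubly logarithmic error was known for general graphs when every request must be served within a constant multiple of the length bound.

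In section 2, we study fractional decompositions and construct thick flows with a large integrality gap. In section 3, we prove the rounding theorem. In section 4, we derive the approximation algorithms for thick flows on arbitrary acyclic graphs. They run in polynomial time with lengths and flows encoded in binary.

## 2 Fractional decompositions

### 2.1 Computing a fractional decomposition

The following argument is standard for length-bounded flows (see [1]). Fix $\epsilon>0$. For an integer $K\ge1$, replace each length by $\lfloor n\lambda_e/(\epsilon K)\rfloor$. Finding a fractional decomposition into paths of rounded length at most $n/\epsilon$ is a linear program on the time-expanded graph. It is feasible if $K\ge\Lambda_{\rm fr}$, and the paths of any solution have true length at most $(1+\epsilon)K$.

Binary search finds a feasible $K$ such that $K=1$ or $K-1$ is infeasible. Since $\Lambda_{\rm fr}$ is a positive integer, $K\le\Lambda_{\rm fr}$. Passing to a basic solution of the equations $\sum_{P\ni e}\mu_P=f_e$ on the paths found leaves at most $m$ paths.

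**Lemma 1.** *For fixed $\epsilon>0$, a fractional decomposition with at most $m$ paths and cost at most $(1+\epsilon)\Lambda_{\rm fr}$ can be computed in polynomial time.*

### 2.2 The class of graphs $\Theta$

Fix integers $w\ge1$, $d=w+1$ and $T\ge d$. We build a graph in which every arc carries $w$ units. The idea of nesting jobs with alternative intervals on a line comes from Chuzhoy and Naor [4]. Here a path can also leave its interval early, so we make every such escape lead to a new job.

A *block* is an acyclic piece of graph in which every node has equal in-degree and out-degree. It contains a path of zero-length arcs, called its *line*, whose first and last arcs are dangling. It may receive zero-length arcs from $s$. It also has *outlets*, which are zero-length arcs whose heads are not yet fixed. Two lines are put in series by identifying the last arc of one with the first arc of the other.

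The block $B_0$ is a line of one arc. Given $B_{r-1}$, a *job of order $r$* is built as follows.

- Its line visits new nodes $p_1,q_1,\dots,p_d,q_d$ in this order. Between $p_i$ and $q_i$ it runs through $T$ copies of $B_{r-1}$ in series. This part of the line is called an *interval*.
- A node $u$ receives the *input arc* of the job and $d-1$ arcs from $s$. It sends an arc to every $p_i$.
- Every $p_i$ has one outlet.
- Every $q_i$ receives an arc from $s$ and sends an arc to a node $v$.
- The node $v$ has $d$ outlets, called *main outlets*.

The outlets at the $p_i$ and those of the copies of $B_{r-1}$ are the *side outlets*. All the new arcs have length zero.

The block $B_r$ is a tree of jobs of order $r$, with depths $0,\dots,T$. The input arc of the root comes from $s$. Every side outlet of a job of depth less than $T$ is given **length one** and becomes the input arc of a new child job. The lines of the jobs are put in series, parents before children, which keeps the graph acyclic. The remaining outlets are the outlets of $B_r$.

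The graph $\Theta(w,T)$ is $B_d$, with its line running from $s$ to $t$ and all its outlets entering $t$.

**Lemma 2.** *For $\Theta(w,T)$, we have $\Lambda_{\rm fr}\le d$.*

*Proof.* It suffices to decompose the flow with one unit per arc. For every job of every order, send one unit from $u$ through its first main outlet, divided equally among the $d$ routes that follow its intervals. An arc of the line lies in at most one interval of each order, so it receives at most one unit.

The first main outlet of a job either enters $t$ or is the input arc of a job of larger order. Call all other input arcs *free*. Subtract the routes from the unit flow, and detach each free input arc from its head. What remains is a nonnegative flow from $s$ to $t$ and to the detached ends. The only arcs of positive length that it uses are free input arcs.

Decompose this flow into paths. Extend each path that ends with a free input arc along the routes of that job, then along those of the job entered by its first main outlet, and so on until $t$. The orders of these jobs increase, so each resulting path has at most $d$ arcs of length one. ∎

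**Lemma 3.** *For $\Theta(w,T)$, we have $\Lambda_{\rm opt}\ge T$.*

*Proof.* First, a path that leaves the line and later returns to it pays length at least one in between. Indeed, it returns by an arc $u\to p_i$, and it reaches $u$ by an input arc that does not come from $s$.

Fix a decomposition, counting paths with multiplicity. We show by induction on $r$ that if $d-r$ paths contain the whole line of a copy of $B_r$, then some path has length at least $T$. The case $r=d$ is the lemma. For $r=0$ the hypothesis is impossible, since an arc carries only $d-1$ units.

Let $r\ge1$, and take a path $P$ through the input arc of the root job of the copy. It enters some $p_i$ from $u$, so it is not one of the $d-r$ given paths. It then either reaches $q_i$, or takes a side outlet and enters a child job, where the same alternative applies. If it enters a child job in this way $T$ times, then $\lambda(P)\ge T$.

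Otherwise $P$ goes from some $p_i$ to $q_i$, crossing $T$ copies of $B_{r-1}$. If it leaves the line in each of them, again $\lambda(P)\ge T$. If not, the line of one of these copies is contained in $P$ and in the $d-r$ given paths, and the induction hypothesis applies. ∎

We now bound $F$. Let $o_r$ be the number of outlets of $B_r$, and put $y_r=dT(o_r+1)\ge dT\ge4$. A job of order $r$ has at most $y_{r-1}$ side outlets and at most $2y_{r-1}$ outlets in all. The block $B_r$ has at most $\frac43y_{r-1}^T$ such jobs. Hence $o_r+1\le4y_{r-1}^{T+1}$ and $y_r\le y_{r-1}^{T+3}$. Since $F=w(o_d+1)\le y_d$, we get
$$\log F\le (T+3)^d\log(dT)\le(T+3)^{d+1}.$$

**Theorem 1.** *For every $w\ge1$, there are $w$-thick acyclic flows of arbitrarily large value $F$ whose integrality gap is at least*
$$\frac{(\log F)^{1/(w+2)}-3}{w+1}.$$

Taking $T=d^2$ gives a gap of at least $w+1$, while $\log\log F=O(w\log w)$.

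**Corollary 1.** *There is a family of acyclic flows of thickness $\Omega(\log\log F/\log\log\log F)$ whose integrality gap is unbounded.*

## 3 Rounding paths with a common sink

In this section the graph need not be acyclic. Fix $L>0$. A *request* is an explicitly given probability distribution on paths of length at most $L$ that end at $t$. These paths may start at different nodes. To *serve* the request is to choose a path from one of those starting nodes to $t$.

We are given at most $N$ requests. Let $x_e$ be the sum, over the requests, of the probability of using $e$. Arcs with $x_e=0$ are deleted.

We fix integers $h=2^\sigma\ge1$, $\beta\ge2$ and $k\ge1$ such that
$$\ell_{\max}:=2h+\lceil\log 4N\rceil<\beta^k,\tag{1}$$
and we put
$$\rho=5+\frac{2k(\beta-1)}h,\qquad \Delta=2h(k+2h).$$
Our aim is to serve all requests by paths of length at most $\rho L$, using each arc at most $4x_e+\Delta$ times.

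We put tolls on the arcs and let each request minimize its toll plus a multiple of its length, as is usual in bicriteria optimization [11]. Requests that apply the same multiplier at a node agree on the best way to continue, so they can be rounded as a single commodity. The difficulty is that about $\log N$ multipliers are needed. We let the multiplier change along the path, so that each node sees few multipliers and each path reaches few new minima. The rule for these changes is adapted from the digit schemes of Bentley and Saxe [2] and Fenwick [9].

### 3.1 Layers

Scale the lengths so that $L=h$. If a given path has remaining length $r$ at a node $v$, we lift $v$ to the pair $(v,b)$, where $b=\max(0,\lceil r\rceil-1)$ is its *layer*. Thus $0\le b<h$ and $b\le r\le b+1$.

Let $G'$ be the union of the lifted paths. They all end at $(t,0)$, and layers never increase along an arc. A copy of $e$ that starts in a given layer can end in at most two layers, so $e$ has at most $2h$ copies in $G'$.

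A copy of $e$ from layer $b$ to layer $b'$ has *reduced length* $\max(0,\lambda_e-(b-b'))$. We use two facts.

**(L1)** The length of a walk in $G'$ exceeds its reduced length by at most $h-1$.

**(L2)** On a lifted path, the arcs with tails in a given layer have total reduced length at most one.

The first follows by summing over the arcs. For the second, the arcs that stay in layer $b$ have total length at most one. If the arc leaving for a layer $b'<b$ has positive reduced length, then the total including this arc is at most $(b+1)-b'-(b-b')=1$.

### 3.2 Levels and classes

Let $\tau_e\ge0$ be a toll, charged on every copy of $e$. For a node $z$ of $G'$, a *witness* is a suffix of a lifted path that starts at $z$ and has minimum toll. The *level* $\ell_\tau(z)$ is the least integer $\ell\ge2h$ such that this toll is at most $2^\ell$, capped at $\ell_{\max}$. Levels are nondecreasing functions of the tolls. Every node on a witness of $z$ has level at most $\ell_\tau(z)$.

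The *valuation* of a positive integer is the exponent of the largest power of $\beta$ dividing it. For $\ell\le j$, let $\langle\ell,j\rangle$ be the smallest integer of maximum valuation in $[\ell,j]$.

Fix a level function $\ell$. A walk in $G'$ has a *class* at each of its nodes. At its first node $z$, in layer $b$, the class is $\ell(z)-b-\sigma$. Suppose that it has class $j$ in layer $b$ and moves to a node of layer $b'$ and level $\ell'$. Its new class is
$$
j'=\begin{cases}\langle\ell',j\rangle&\text{if }j\ge\ell',\\[2pt]
\min\bigl(\ell',\ \max(j+b-b',\ \ell'-b'-\sigma)\bigr)&\text{if }j<\ell'.\end{cases}\tag{2}
$$
All classes lie in $[1,\ell_{\max}]$. Put $\kappa=j+b$ and $\kappa'=j'+b'$. The *cost* of the move is its toll plus $2^{\kappa}$ times its reduced length. Inspecting the two cases of (2) gives:

**(C1)** $j'\le\max(j,\ell')$ and $\kappa'\le\max(\kappa,\ell'-\sigma)$.

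**(C2)** If $\kappa'<\kappa$, then $j'\ge\ell'$.

**(C3)** If $j'<j$, then $j'=\langle\ell',j\rangle$.

**Lemma 4.** *At most $k+2h$ classes can occur at a node of $G'$. For fixed tolls, raising levels does not decrease the cost of any walk.*

*Proof.* Consider a node of level $\ell$ in layer $b$. If $\langle\ell,j\rangle$ has valuation $r$, it is the smallest multiple of $\beta^r$ that is at least $\ell$. By (1), $r<k$, so there are at most $k$ such values. Every other class at the node lies in $[\ell-b-\sigma,\ell]$, which contains at most $2h$ integers.

For the second claim, the initial class increases with the level. It therefore suffices to show that $j'$ is nondecreasing in $j$ and in $\ell'$. This holds within the first case of (2), since a leftmost maximizer cannot move left when an endpoint of the interval moves right. It plainly holds within the second case.

It remains to compare the cases. For fixed $\ell'$, the second case gives $j'\le\ell'$ and the first gives $j'\ge\ell'$. For fixed $j$, the first case gives $j'\le j$ and the second gives $j'\ge j$. ∎

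Let $D_i(\ell,\tau)$ be the minimum cost of a walk to $(t,0)$ from a lifted starting node of request $i$.

**Lemma 5.** *With the levels $\ell_\tau$, a walk that consists of a suffix $Q$ of a lifted path has cost at most $\tau(Q)+2^{\bar\ell}$, where $\bar\ell$ is the largest level on $Q$. This is at most $3\tau(Q)+4^h$. Consequently,*
$$\sum_iD_i(\ell_\tau,\tau)\le3\,\tau\!\cdot\!x+N4^h.$$

*Proof.* By the choice of the initial class and (C1), $\kappa\le\bar\ell-\sigma$ along $Q$. By (L2), $Q$ has reduced length at most $h=2^\sigma$. This gives the first bound. Every suffix of $Q$ has toll at most $\tau(Q)$, so $2^{\bar\ell}\le\max(4^h,2\tau(Q))$, which gives the second. The last follows by averaging over the paths of each request and summing. ∎

### 3.3 An algorithm with increasing tolls

Define
$$\Phi(\ell,\tau)=\sum_iD_i(\ell,\tau)-4\,\tau\!\cdot\!x.$$
The algorithm IT is the following.

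1. Set $\tau=0$.
2. Put $\ell=\ell_\tau$. Find $\tau'\ge\tau$ that maximizes $\Phi(\ell,\tau')$.
3. Replace $\tau$ by $\tau'$. If a level has changed, return to step 2. Otherwise stop.

For every $\tau'\ge\tau$, Lemmas 4 and 5 give
$$\Phi(\ell_\tau,\tau')\le\Phi(\ell_{\tau'},\tau')\le N4^h-\tau'\!\cdot\!x.\tag{3}$$
So the maximum in step 2 is finite. Moreover, $\Phi(\ell_\tau,\tau)$ is nonnegative at the start and never decreases, because step 2 may keep $\tau'=\tau$. By (3), the algorithm maintains
$$\tau\!\cdot\!x\le N4^h.\tag{4}$$

Step 2 is a linear program. To see this, let $H$ be the graph whose nodes are the pairs (node of $G'$, class) counted in Lemma 4, and whose arcs are the moves (2). Add a node $r_i$ for each request, with zero-cost arcs to its initial pairs. The variables are $\tau'\ge\tau$ and potentials $\pi$ on the nodes of $H$, equal to zero above $(t,0)$. We maximize
$$\sum_i\pi(r_i)-4\,\tau'\!\cdot\!x,$$
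subject to the drop of $\pi$ along each arc being at most its cost.

Each repetition raises a level, so there are at most $\ell_{\max}$ repetitions per node of $G'$. We choose basic optimal solutions. The constraint matrix has entries $0,\pm1$, so each repetition adds polynomially many bits to a common denominator of the tolls, and (4) bounds their size. Hence IT runs in polynomial time.

Consider the last linear program. An optimal dual solution is a flow $\varphi$ in $H$ that sends one unit from each $r_i$ to the pairs above $(t,0)$. The dual constraint of $\tau'_e$ says that the arcs above $e$ carry at most $4x_e$ in total. By complementary slackness, every arc used by $\varphi$ is tight. Thus every path from $r_i$ to a pair above $(t,0)$ in the support of $\varphi$ has the minimum cost $D_i(\ell_\tau,\tau)$.

By flow integrality, we can find an integral flow with the same supplies and at most $\lceil\varphi_a\rceil$ units on each arc $a$ of $H$. At most $2h(k+2h)=\Delta$ arcs of $H$ lie above $e$. Decomposing this flow gives a minimum-cost walk for every request, and these walks use $e$ at most $4x_e+\Delta$ times.

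### 3.4 The length of a minimum-cost walk

**Lemma 6.** *When IT stops, every minimum-cost walk of a request has length at most $5h+2k(\beta-1)$.*

*Proof.* At step $q$ of the walk, let $\ell_q$, $b_q$ and $j_q$ be the level, layer and class. Put $\kappa_q=j_q+b_q$, and let $C_q$ be the cost of the rest of the walk. By (4), the request has a path of toll at most $N4^h$. Lemma 5 then gives
$$C_q\le C_0\le4N4^h\le2^{\ell_{\max}}.\tag{5}$$

We claim that
$$C_0\le2h\,2^{\kappa_0},\qquad\text{and}\qquad C_q\le2\cdot2^{\kappa_q}\ \text{ whenever }j_q\ge\ell_q.\tag{6}$$
If the level concerned is $\ell_{\max}$, this follows from (5). Otherwise the witness of the node has toll at most $2^{\ell_q}$, and by minimality $C_q$ is at most the cost of continuing along it. For the first bound, Lemma 5 shows that this cost is at most $2\cdot2^{\ell_0}=2h\,2^{\kappa_0}$. For the second, (C1) shows that the classes along the witness are at most $j_q$. By (L2), its cost is at most
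$$2^{j_q}+\sum_{b=0}^{b_q}2^{j_q+b}=2\cdot2^{\kappa_q}.$$

Call step $q$ a *record* if $\kappa_q$ is smaller than all earlier values. Step 0 is a record. From a record $q$ to the next record, or to the end, every multiplier is at least $2^{\kappa_q}$. This part of the walk therefore has reduced length at most $C_q/2^{\kappa_q}$. By (6), this is at most $2h$ for $q=0$. At every later record, (C2) gives $j_q\ge\ell_q$, so it is at most 2.

It remains to count the records. Let $i_1>i_2>\cdots$ be the successive new minima of the class, starting with $i_1=j_0$. By (C3), $i_{r+1}=\langle\ell',j\rangle$ for some $j\ge i_r$. So $i_{r+1}$ has maximum valuation in $[i_{r+1},i_r]$. It follows that the valuations of the $i_r$ never decrease. It also follows that the terms of a given valuation $a$ span an interval with no multiple of $\beta^{a+1}$, so there are at most $\beta-1$ of them. The sequence thus has at most $k(\beta-1)$ terms.

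Cut the steps into periods, starting a new period at each new minimum of the class. Suppose that a period starts with class $i$ in layer $b$ and ends in layer $b'$. Its records have distinct values of $\kappa$ in $[i+b',i+b]$, so there are at most $1+b-b'$ of them. Summing over the periods gives at most $k(\beta-1)+h-1$ records.

The reduced length is therefore at most $2h+2(k(\beta-1)+h-1)$, and (L1) completes the proof. ∎

We project the walks to $G$, remove any cycles and undo the scaling.

**Theorem 2.** *In any directed graph, consider at most $N$ requests with a common sink, a common length bound $L$ and fractional load $x$. Under (1), all requests can be served by paths of length at most $\rho L$ that use each arc $e$ at most $4x_e+\Delta$ times. The time is polynomial in the input size, $h$ and $k$.*

We use two choices of the parameters. For the first, take $\beta=2$, the least $k$ with $2^k>8k+\lceil\log4N\rceil$, and the power of two $h$ in $[2k,4k)$. For the second, take any $k\ge1$, $h=1$ and $\beta=\lfloor\ell_{\max}^{1/k}\rfloor+1$.

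**Corollary 2.** *For $N\ge16$, Theorem 2 holds with*

*(a) $\rho\le6$ and $\Delta=O((\log\log N)^2)$;*

*(b) $\rho=O(k(\log N)^{1/k})$ and $\Delta=2(k+2)$, for every integer $k\ge1$.*

## 4 Thick flows

Theorem 2 finds short paths that fit inside a flow, whereas SLP must use up the flow exactly. We follow the absorption principle of [14]: we first set aside short paths that can later be used to cut any long path that remains.

Let $f$ be $w$-thick, and let $(\mu_P)$ be a fractional decomposition with at most $m$ paths and cost $L$. Put $N=M(w+1)$, and choose parameters satisfying (1). We assume that
$$w\ge\max(90,16\Delta).\tag{7}$$

We first output $\max(0,\lfloor\mu_P\rfloor-w)$ copies of each path $P$ and subtract them from $f$ and $\mu_P$. The remaining flow is still $w$-thick: if the flow on an arc has changed, some path through it keeps a value of at least $w$. The remaining value is at most $\min(F,m(w+1))$. From now on we may thus assume $F\le N$ and handle unit paths one at a time.

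### 4.1 Absorbing paths

Round $f/9$ to an integral $s$-$t$ flow $g$, changing each arc by less than one. Since $f_e\ge90$,
$$f_e/10\le g_e\le f_e/8.$$
Decompose $g$ arbitrarily into unit paths, and cut them into *segments*. A path shorter than $L$ is a single segment. Any other path is cut whenever the current segment reaches length $L$, and the final remainder is joined to the last segment. No arc is longer than $L$, so these segments have lengths in $[L,3L)$. There are at most $\sum_e\lambda_eg_e/L\le F/8$ of them.

Each segment $S$ of length at least $L$ defines two requests. Choose an arc $e\in S$ with probability $\lambda_e/\lambda(S)$, and then a path $P\ni e$ with probability $\mu_P/f_e$. The *exit request* takes the part of $P$ after $e$. The *entry request* takes the part before $e$, read in the reversed graph with sink $s$.

Let $x^+$ and $x^-$ be the loads of the two families. An arc of $P$ lies in at most one of the two parts, and $e$ lies on $g_e$ segments. Hence, for every arc $a$,
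$$x^+_a+x^-_a\le\sum_{P\ni a}\mu_P\sum_{e\in P}\frac{\lambda_eg_e}{Lf_e}\le\frac{f_a}8.$$
Apply Theorem 2 to each family. Each such segment receives an *entry path* from $s$ to one of its nodes and an *exit path* from one of its nodes to $t$. These paths have length at most $\rho L$, and together they use $a$ at most $f_a/2+2\Delta$ times.

Let $S_1,\dots,S_r$ be the segments of one unit path of $g$. The *absorber* of $S_i$ takes the entry path of $S_{i-1}$, follows the unit path until the exit path of $S_{i+1}$ begins, and then takes that exit path. If $i=1$, it follows the unit path from $s$. If $i=r$, it follows it to $t$. As $G$ is acyclic, the absorber is an $s$-$t$ path.

The absorber contains $S_i$ and has length at most $(2\rho+9)L$. Every node of $S_i$ divides it into two parts of length at most $(\rho+6)L$ each.

The absorbers use each entry or exit path at most once, and each arc of a unit path of $g$ at most three times. By (7), their total load on an arc $a$ is at most
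$$f_a/2+2\Delta+3f_a/8\le f_a.$$

### 4.2 Cutting the remaining paths

Subtract the absorbers from $f$, and decompose the rest arbitrarily into unit paths. Cut each of these greedily into *pieces* with lengths in $[30L,31L)$, leaving a final remainder shorter than $30L$.

**Lemma 7.** *The pieces can be matched to distinct segments so that each piece shares an arc with its segment.*

*Proof.* Let $X$ be a set of pieces, $E_X$ the set of their arcs, and $Y$ the set of segments that contain an arc of $E_X$. Then
$$30L|X|\le\sum_{e\in E_X}\lambda_ef_e\le10\sum_{e\in E_X}\lambda_eg_e\le30L|Y|.$$
Hall's theorem applies. ∎

Consider a remaining path $R$ with $p\ge1$ pieces. Let $v_i$ be the tail of an arc shared by its $i$-th piece and the matched segment, and let $A_i$ be the absorber of that segment. Replace $R,A_1,\dots,A_p$ by the $p+1$ paths

- $R[s,v_1]\,A_1[v_1,t]$;
- $A_i[s,v_i]\,R[v_i,v_{i+1}]\,A_{i+1}[v_{i+1},t]$, for $1\le i<p$;
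- $A_p[s,v_p]\,R[v_p,t]$.

These paths use the same arcs with the same multiplicities. Each consists of a part of $R$ of length at most $62L$ and at most two parts of absorbers, each of length at most $(\rho+6)L$. No absorber is matched twice, so we can make all the replacements together. The unmatched absorbers and the paths without pieces are already short.

**Lemma 8.** *Under (7), the construction gives a decomposition of cost at most $(2\rho+74)L$, in time polynomial in the input size and $w$.*

### 4.3 The performance ratios

Lemma 1 with $\epsilon=1/86$ gives $L\le\frac{87}{86}\Lambda_{\rm fr}$.

First take $w=\lceil c(\log\log M)^2\rceil$ and use Corollary 2(a). Here $N=O(cM^2)$, so $\Delta=O((\log\log M+\log\log c)^2)$. Thus (7) holds for all $M$ once $c$ is a large enough constant, and the cost is at most $86L$.

**Theorem 3.** *There is an absolute constant $c$ with the following property. For every acyclic flow with at least $c(\log\log M)^2$ units on each arc, a decomposition with*
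$$\Lambda\le87\,\Lambda_{\rm fr}\le87\,\Lambda_{\rm opt}$$
*can be computed in deterministic polynomial time.*

Next take $w=32(k+2)$ and use Corollary 2(b), for which (7) holds. We may assume $k<M$, since every path has length at most $M\Lambda_{\rm fr}$. Then $N=O(M^2)$.

**Theorem 4.** *For every integer $k\ge1$ and every acyclic flow with at least $32(k+2)$ units on each arc, a decomposition with*
$$\Lambda=O\bigl(k(\log M)^{1/k}\bigr)\,\Lambda_{\rm fr}$$
*can be computed in deterministic polynomial time.*

**Remark 1.** For $w\ge96$, we can take $k=\lfloor w/32\rfloor-2\ge w/128$. The gap of a $w$-thick flow is then $O(w(\log F)^{128/w})$. By Theorem 1, the exponent of $\log F$ is optimal up to an absolute constant factor.

## 5 Conclusion and perspectives

| Units on every arc | Ratio in polynomial time | Worst integrality gap |
|---|---|---|
| fixed $w\ge96$ | $O((\log M)^{128/w})$ | $(\log F)^{\Theta(1/w)}$ |
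| $c'\log\log F/\log\log\log F$, for a small constant $c'$ | as in Theorem 4 | unbounded |
| $c(\log\log M)^2$ | 87 | at most 87 |

*Table 1: Results for acyclic flows*

Table 1 collects the results. A constant ratio is attainable on all acyclic graphs and for any flow value, provided that each arc carries at least $c(\log\log M)^2$ units. The thickness at which the integrality gap becomes bounded lies between the orders $\log\log F/\log\log\log F$ and $(\log\log F)^2$. We have not determined its exact order.

Our algorithms do not cover unit flows. Theorem 1 shows that, at any fixed thickness, no constant ratio can be proved against the fractional bound. It is an integrality gap and not a hardness result, and it would be interesting to obtain hardness of the same order for every fixed thickness. Finally, Theorem 2 allows cycles while section 4 does not, which suggests looking for a version of Theorem 3 for decompositions into walks.
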